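\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Gal}{\operatorname{Gal}}

\title{Emmrich's criterion for nonvanishing minors from a single 3-cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emmrich showed that the eigenvector matrix of an $n\times n$ matrix, $n\geq 3$, has no vanishing minor if the Galois group of the characteristic polynomial contains $A_n$. We give a simpler proof, valid over every field: from an extremal counterexample we subtract its conjugate under one $3$-cycle. Neither the homogeneity of $A_n$ nor a rank argument is needed. The same subtraction proves his theorem for the Laplacian of a graph on $n\geq4$ vertices whose Galois group contains $A_{n-1}$, without complementary minors or orthogonality of eigenvectors.
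\end{abstract}

\section{Introduction}

The classical example of a matrix without singular square submatrices is due to Chebotar\"ev.

\begin{theorem}[see \cite{SL}]
If $p$ is prime, then no minor of $(e^{2\pi i jk/p})_{0\leq j,k<p}$ vanishes.
\end{theorem}

Equivalently, the supports of a nonzero function $\Z/p\Z\to\C$ and of its Fourier transform have total size at least $p+1$, see Tao \cite{Tao}. Emmrich \cite{Emmrich} found that a large Galois group forces the same behaviour on the eigenvectors of a matrix $\bM$. We write $\varphi_\bM$ for the characteristic polynomial, and call $\bU$ an \emph{eigenvector matrix} of $\bM$ if its columns form a basis of eigenvectors over some extension field. The purpose of this note is to simplify the proof of his main theorem.

\begin{theorem}[{\cite[Theorem 2]{Emmrich}}]\label{main}
Let $\K$ be a field, $n\geq3$ and $\bM\in\K^{n\times n}$. If $\Gal(\varphi_\bM)\geq A_n$, then no minor of an eigenvector matrix of $\bM$ vanishes.
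\end{theorem}

The Laplacian $\bL$ of a graph is never covered by Theorem \ref{main}, because it has the rational eigenvalue $0$. Our argument also gives Emmrich's result for this case. Here $\|f\|_0$ counts the nonzero entries of $f$.

\begin{theorem}[{\cite[Theorems 5 and 12]{Emmrich}}]\label{graph}
Let $\bL$ be the Laplacian of a graph on $n\geq4$ vertices, and write $\varphi_\bL(\lambda)=\lambda\,\xi(\lambda)$. If $\Gal(\xi)\geq A_{n-1}$ over $\Q$, then no minor of a complex eigenvector matrix $\bU$ of $\bL$ vanishes, and
\[
\|f\|_0+\|\bU^{-1}f\|_0\geq n+1\qquad\text{for all } 0\neq f\in\C^n.
\]
\end{theorem}

The lower bounds on $n$ are not written out in \cite{Emmrich}. They only exclude trivial alternating groups, and neither can be lowered (Example \ref{small}).

Under the extended Riemann hypothesis, the assumption of Theorem \ref{main} holds with probability $1-o(1)$ for random matrices whose entries are independent with a fixed, nonconstant, finitely supported distribution on $\Z$. This is a result of Eberhard \cite{Eberhard}. Bary-Soroker, Garzoni and Sodin \cite{BGS} proved a conditional analogue for a class of random tridiagonal matrices and combined it with Theorem \ref{main}.

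The only earlier proof of Theorem \ref{main} that we know is Emmrich's, and it is already short. It uses that $A_n$ is $m$-homogeneous, that is, transitive on $m$-element sets, to carry one vanishing $m\times m$ minor to all $\binom nm$ choices of columns. It then deduces from these minors that $m$ rows of $\bU$ have rank less than $m$. We keep his starting observation that the Galois group permutes the eigenlines, but replace both steps by one subtraction, involving one automorphism. For Theorem \ref{main} the saving is thus in what the proof uses. For Theorem \ref{graph} it is also in length: the proof in \cite{Emmrich} adds a lemma on complementary minors of matrices with orthogonal columns and a second computation with orthogonal rows, whereas we add two immediate boundary cases.

The device of taking a vector with the most zeros, scaling one entry to $1$ and subtracting a conjugate is borrowed from Artin's proof of his theorem on fixed fields \cite[Theorem 14]{Artin}. What we add is that, for a $3$-cycle, the new zero costs at most one more eigenvector. Translates of a support under a permutation group also underlie the inequalities of Goldstein, Guralnick and Isaacs \cite{GGI}.

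\textbf{Outline.} Section 2 fixes notation. Section 3 contains the proof of Theorem \ref{main} and a variant with a weaker hypothesis. Section 4 records the uncertainty principle, and Section 5 treats Laplacians and two examples.

\section{Background}

Suppose that $\varphi_\bM$ has $n$ distinct roots $\lambda_1,\dots,\lambda_n$ in its splitting field $\LL$. The group $\Gal(\varphi_\bM)=\operatorname{Aut}_\K(\LL)$ acts on $[n]=\{1,\dots,n\}$ by $g(\lambda_i)=\lambda_{g(i)}$, and on $\LL^n$ entrywise. Distinctness of the roots is automatic in Theorem \ref{main}, since otherwise the group would have order at most $(n-1)!<n!/2$.

Each eigenspace is a line spanned by some $u_i\in\LL^n$, and $u_1,\dots,u_n$ is a basis. An eigenvector matrix is therefore unique up to reordering and rescaling its columns. These operations do not create or remove vanishing minors, so we take $\bU=(u_1|\cdots|u_n)$. Its submatrix with row set $W$ and column set $T$ is $\bU_{W,T}$. For $f=\sum_i a_iu_i\in\LL^n$ we put
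\[
\sigma(f)=\{i: a_i\neq0\},\qquad z(f)=\text{the number of zero entries of } f.
\]
Applying $g\in\Gal(\varphi_\bM)$ to $\bM u_i=\lambda_iu_i$ shows, as in \cite{Emmrich}, that $g(u_i)$ is a nonzero multiple of $u_{g(i)}$. Hence
\begin{equation}\label{equi}
\sigma(g(f))=g(\sigma(f)).
\end{equation}

\section{Minors and Galois groups}

\begin{proof}[Proof of Theorem \ref{main}]
Call a nonzero $f\in\LL^n$ \emph{bad} if $z(f)\geq\#\sigma(f)$. If a square submatrix $\bU_{W,T}$ is singular, then some nonzero combination of the $u_i$, $i\in T$, vanishes on $W$ and so is bad. Take a bad vector $f$ with the most zeros, and scale it so that one entry is $1$.

The set $S=\sigma(f)$ satisfies $1\leq\#S\leq z(f)<n$. Let $g$ be a $3$-cycle through a point of $S$ and a point outside $S$. Going around this cycle one leaves $S$ exactly once, so $\#(g(S)\setminus S)=1$. Put
\[
h=g(f)-f.
\]
By \eqref{equi}, $h\neq0$ and $\sigma(h)\subseteq S\cup g(S)$. Since $g$ fixes the scalars $0$ and $1$, the vector $h$ vanishes wherever $f$ equals $0$ or $1$. Thus
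\[
z(h)\geq z(f)+1\geq\#S+1\geq\#\sigma(h).
\]
So $h$ is bad and has more zeros than $f$, a contradiction.
\end{proof}

The group entered only through the choice of $g$. The same lines therefore prove the following statement, which also applies to some groups that are not $2$-homogeneous (Example \ref{five}).

\begin{theorem}\label{exchange}
Let $\bM\in\K^{n\times n}$ have $n$ distinct eigenvalues. Suppose that for every nonempty proper subset $S\subset[n]$ there is $g\in\Gal(\varphi_\bM)$ with $\#(g(S)\setminus S)=1$. Then no minor of an eigenvector matrix of $\bM$ vanishes.\qed
\end{theorem}

\section{Consequences of nonvanishing minors}

Since $\|f\|_0=n-z(f)$ and $\|\bU^{-1}f\|_0=\#\sigma(f)$, the absence of bad vectors is already the uncertainty principle over $\LL$. The usual argument with minors, as in \cite{Tao}, extends it to larger fields such as $\C$.

\begin{corollary}\label{up}
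Under the assumptions of Theorem \ref{main} or Theorem \ref{exchange}, every nonzero vector $f$ over an extension field of $\LL$ satisfies $\|f\|_0+\|\bU^{-1}f\|_0\geq n+1$.
\end{corollary}

\begin{proof}
Let $T$ be the support of $a=\bU^{-1}f$. If the inequality fails, then $f=\bU a$ vanishes on a set $W$ with $\#W=\#T$. The nonzero vector $(a_i)_{i\in T}$ then lies in the kernel of the invertible matrix $\bU_{W,T}$, which is absurd.
\end{proof}

\section{Laplacian matrices}

The Laplacian $\bL$ is the diagonal matrix of vertex degrees minus the adjacency matrix. We use only that its entries are rational and that its rows and columns sum to zero.

\begin{proof}[Proof of Theorem \ref{graph}]
The $n-1\geq3$ roots of $\xi$ are distinct and permuted transitively, so none of them is $0$. Thus Section 2 applies with $\lambda_n=0$ and $u_n=(1,\dots,1)^T$, and the Galois group contains every $3$-cycle on $[n-1]$.

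If a minor vanishes, choose a bad vector $f$ and $S=\sigma(f)$ as in the proof of Theorem \ref{main}. If $[n-1]$ has a point in $S$ and a point outside $S$, a $3$-cycle on $[n-1]$ through both gives the same contradiction as before. As $S$ is nonempty and proper, two cases remain. If $S=\{n\}$, then $f$ is constant and $z(f)=0$. If $S=[n-1]$, then $f$ lies in the image of $\bL$, so its entries sum to zero and $z(f)\leq n-2$. In neither case is $f$ bad.

Hence no minor vanishes, and the inequality follows as in Corollary \ref{up}.
\end{proof}

The last two examples concern the hypotheses on the size and on the group.

\begin{example}\label{small}
The group $A_2$ is trivial, so containing it is no condition. The rational matrix $\operatorname{diag}(1,2)$ has the eigenvector $(1,0)^T$, so Theorem \ref{main} fails for $n=2$. The Laplacian of the path on three vertices has the eigenvalues $0,1,3$ and the eigenvector $(1,0,-1)^T$, so Theorem \ref{graph} fails for $n=3$. The conclusion of Theorem \ref{main} does hold for $n=1$, and for $n=2$ with Galois group $S_2$, by Theorem \ref{exchange}.
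\end{example}

\begin{example}\label{five}
Let $n=5$ and let $\varphi_\bM$ be irreducible and separable. The Galois group contains a $5$-cycle, so after labelling the roots by $\Z/5\Z$ it contains all translations. Every nonempty proper subset of $\Z/5\Z$ is an arithmetic progression with nonzero difference. This is clear for sizes $1$ and $2$, and follows for sizes $3$ and $4$ by taking complements. Translation by that difference exchanges exactly one element, so by Theorem \ref{exchange} no minor of $\bU$ vanishes. This includes the cyclic Galois group of order $5$, which is not transitive on the ten pairs of roots.
\end{example}

\end{document}
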